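# The Cost of Many Labels for MAP Assignment on Potts Models in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known PTAS for MAP assignment on planar Markov random fields with nonnegative scores takes time $L^{O(1/\varepsilon)}n$ for $n$ vertices and $L$ labels. We ask how much of this dependence on $L$ the Potts model needs. On grids, we give a scheme with running time $2^{O(\sqrt{\log L}/\varepsilon)}nL$, and the exponent is optimal under Gap-ETH. It rests on an exact algorithm for all planar graphs with running time $2^{O(\sqrt{n\log L})}L$, whose exponent is optimal under ETH. If the dependence on $n$ and $L$ must be a fixed polynomial, then under ETH the best dependence on $\varepsilon$ is $2^{\Theta(1/\varepsilon^2)}$ on grids and $2^{2^{\Theta(1/\varepsilon)}}$ on planar graphs of any fixed maximum degree at least 3. Without a degree bound, there is no efficient PTAS unless FPT = W[1].

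## 1 Introduction

Markov random fields (MRFs) in computer vision often combine many labels with a very simple interaction. A label may be any depth, color or displacement, while an edge asks only that its endpoints agree. This is the Potts model. Finding a maximum a posteriori (MAP) assignment in it is the following problem.

> **Potts MAP**
>
> **Instance:**
> - a graph $G=(V,E)$ with $n$ vertices,
> - labels $\mathcal L=\{1,\dots,L\}$, where $L\ge2$,
> - a function $\phi_v:\mathcal L\to\mathbb R_{\ge0}$ for each vertex $v$,
> - a weight $w_{uv}\ge0$ for each edge, defining $\psi_{uv}(a,b)=w_{uv}$ if $a=b$ and $0$ otherwise.
>
> **Solution:** an assignment $x\in\mathcal L^V$.
>
> **Maximize:** $\displaystyle H(x)=\sum_{v\in V}\phi_v(x_v)+\sum_{uv\in E}\psi_{uv}(x_u,x_v)$.

An *approximation scheme* receives an instance and $\varepsilon\in(0,1)$ and returns an assignment of score at least $(1-\varepsilon)\mathrm{OPT}$. It is a *PTAS* if it takes polynomial time for each fixed $\varepsilon$. It is an *efficient* PTAS (EPTAS) if it takes time $g(\varepsilon)(nL)^{O(1)}$ for a computable $g$. Arithmetic on scores has unit cost, and logarithms are binary.

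Fox-Epstein, Levin and Meierfrankenfeld [8] give a PTAS for arbitrary nonnegative $\psi$ on planar graphs, with running time $L^{O(1/\varepsilon)}n$. They point out that it is not efficient, because $L$ is part of the input. Their implementation for stereo matching on grids still pays a factor $L^{1/\varepsilon}$, although its pairwise terms depend only on whether two labels are equal. Is that factor necessary for such a simple interaction?

On general planar graphs, it is. (The hypotheses ETH and Gap-ETH are recalled in Appendix A.)

**Theorem 1.** *Potts MAP on planar graphs has no EPTAS unless FPT = W[1]. Under Gap-ETH, there is an $\alpha>0$ such that no approximation scheme for it runs in time $g(\varepsilon)(nL)^{\alpha/\varepsilon}$, for any function $g$.*

We therefore turn to graphs like those that arise from images. A *grid* is a rectangular four-neighbor grid. Its edge weights may vary and may be zero.

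Our algorithms allow more than Potts terms. Fix a constant $r$, and call $\psi_{uv}$ *sparse* if it is nonnegative and its table has at most $r$ nonzero entries in every row and every column. **Sparse MAP** is the problem above with arbitrary sparse $\psi_{uv}$, each given by its nonzero entries. Potts terms have $r=1$. The truncated linear and quadratic priors $w\max\{0,T-|a-b|\}$ and $w\max\{0,T^2-(a-b)^2\}$ are sparse for each fixed $T$.

The main result replaces $\log L$ in the exponent by its square root.

**Theorem 2.** *Sparse MAP on grids has an approximation scheme with running time $2^{O(\sqrt{\log L}/\varepsilon)}\,nL$. Its running time is also at most $2^{O(1/\varepsilon^2)}\,nL$.*

A degree bound alone gives an EPTAS, at a much higher price.

**Theorem 3.** *Sparse MAP on planar graphs of maximum degree $\Delta\ge3$ has an approximation scheme with running time $2^{\Delta^{O(1/\varepsilon)}}\,nL$.*

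Both schemes call an exact algorithm for planar graphs that takes time $2^{O(\sqrt{n\log L})}L$ (Theorem 5). These running times are essentially optimal, including the doubly exponential one.

**Theorem 4.** *Under ETH, there is an $\alpha>0$ such that Potts MAP has*

*(a) no approximation scheme on square grids with running time $2^{o(1/\varepsilon^2)}(nL)^{O(1)}$;*

*(b) no approximation scheme on planar graphs of maximum degree 3 with running time $2^{2^{o(1/\varepsilon)}}(nL)^{O(1)}$;*

*(c) no exact algorithm on square grids with running time $2^{\alpha\sqrt{n\log L}}(nL)^{O(1)}$.*

*Under Gap-ETH, there is an $\alpha>0$ such that Potts MAP has*

*(d) no approximation scheme on square grids with running time $2^{\alpha\sqrt{\log L}/\varepsilon}(nL)^{O(1)}$.*

The proof of (d) supplies hard instances across the range from constant $L$ to $\log L=\Theta(1/\varepsilon^2)$, where the two bounds of Theorem 2 meet.

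### 1.1 Outline

Section 2 discusses earlier work. Section 3 gives the exact algorithm, and Section 4 derives Theorems 2 and 3 from it. Section 5 constructs the hard instances, and Section 6 lists consequences and an open question. Appendix A deduces Theorems 1 and 4 from the construction.

## 2 Prior Work

The PTAS of [8] applies Baker's technique [1]. Earlier, Jung and Shah [11] treated MRFs on bounded-degree graphs with an excluded minor by cutting them into small components. Their running time is doubly exponential in $1/\varepsilon$ even for a fixed number of labels. Later schemes cover wider classes of graphs and constraints [19, 20]. In all of these, the exponent of $L$ grows with $1/\varepsilon$.

For arbitrary pairwise tables, this growth is unavoidable. Marx [17] proved such lower bounds for a tiling problem on grids, so Theorem 2 needs some restriction on $\psi$. Manurangsi and Moshkovitz [15] proved nearly tight bounds for planar projection games. Both results put the hard constraints in the edge tables, which a Potts model cannot do. Structural parameterizations of the related Maximum Happy Edges problem are studied in [2].

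Potts models are often solved in an energy minimization form, for which expansion moves give a factor of 2 on all graphs [3].

For exact optimization on planar graphs, separators give time $L^{O(\sqrt n)}$ [13]. Guessing which edges have equal labels gives time $2^{O(n)}L$. Theorem 5 improves on both when $1\ll\log L\ll n$. Theorem 3 and the second bound of Theorem 2 need only this simple guessing and known decompositions, so their interest lies in the matching lower bounds.

We borrow several ideas:

- Marx and Pilipczuk [18] enumerate separators of a planar graph defined by the unknown solution.
- Fraigniaud and Nisse [9] turn tree decompositions into connected ones. Lemma 3 is a statement of this kind.
- Lemma 1 is a known fact about boundaries, and its proof follows Timár [21].
- Testing consistency with a set and its complement goes back to the set cover reduction of Lund and Yannakakis [14].
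- Weighted trees can force exponentially large components after an $\varepsilon$ fraction of the weight is deleted; see Dvořák and Sereni [7]. Theorem 4(b) turns this obstacle into a computational lower bound.

## 3 Exact Sparse MAP in Planar Graphs

A dynamic program over separators ordinarily spends $\log L$ bits on the label of each separator vertex. We save bits in two ways. A small region of the optimal assignment can be named by its shape, since the shape determines its best labels. A large region can share the cost of one label among $\log L$ vertices. We use longer separators that follow the regions and cost $O(1)$ bits per vertex.

**Theorem 5.** *Sparse MAP on a planar graph with $n$ vertices can be solved exactly in time $2^{O(\sqrt{n\log L})}L$. The running time is also at most $2^{O(n)}L$.*

We use the separator theorem for vertex costs [6]: a planar graph with nonnegative vertex weights and costs $c(v)$ has a vertex set of cost $O\big(\sqrt{\sum_v c(v)^2}\big)$ whose removal leaves components with at most $2/3$ of the total weight each.

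**Preparing the graph.** We may assume that $G$ is connected and has at least three vertices. Replace each vertex $v$ of degree more than 3 by a path of copies, which receive the edges of $v$ in their cyclic order, one each. One copy keeps $\phi_v$, and the others get the zero function. The path edges get Potts terms whose weight exceeds every score of the original instance. All copies then agree in every optimal assignment. The new graph is planar, has maximum degree 3, and has $O(n)$ vertices.

Next, triangulate each face by a zigzag of chords with $\psi=0$. Each corner of a face receives at most two chord ends, so all degrees are at most 9. Discard any new loops and redundant parallel edges. Face boundaries generate the cycle space over $\mathbb F_2$, and each has now become a triangle or vanished.

From here on, $G$ is this graph and $n$ is its number of vertices. It is planar and connected, its degrees are at most 9, and triangles generate its cycle space. Write $\partial U$ for the set of vertices outside $U$ that have a neighbor in $U$.

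**Lemma 1.** *If $U$ and $V\setminus U$ are nonempty and connected, then $\partial U$ is connected.*

*Proof.* Suppose that $\partial U$ splits into nonempty sets $P$ and $P'$ with no edge between them. Let $F$ be the set of edges between $U$ and $P$. If a triangle has an edge in $F$, its third vertex is in $U$ or $P$, so it has exactly two edges in $F$. Hence every cycle has an even number of edges in $F$.

However, an edge from $U$ to $P$ and an edge from $U$ to $P'$ extend to a cycle, using one path inside $U$ and one outside. That cycle has exactly one edge in $F$. ∎

Put $\ell=\lceil\log L\rceil$. An edge $uv$ is *live* under an assignment if $\psi_{uv}(x_u,x_v)>0$. The *regions* of the assignment are the components of the spanning subgraph of live edges.

A labeling of a tree $X\subseteq G$ is *coherent* if every edge of $X$ is live. Write $|X|$ for the number of vertices of $X$. By sparsity, there are at most $Lr^{|X|}$ coherent labelings, and we can list them by working outward from a root. The *favorite* of $X$ is the coherent labeling with the highest score on the subgraph induced by the vertices of $X$, with ties broken by a fixed rule. Trees without a coherent labeling are ignored throughout.

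**Lemma 2.** *There are an optimal assignment $x^*$ and vertex-disjoint trees covering $V$, called chunks, such that:*

1. *each chunk has at most $10\ell$ vertices;*
2. *$x^*$ is coherent on each chunk;*
3. *on each chunk with fewer than $\ell$ vertices, $x^*$ is the favorite.*

*Proof.* Take an optimal assignment with as few regions as possible, and fix a live spanning tree of each region. One at a time, give each tree with fewer than $\ell$ vertices its favorite. Edges leaving its region contributed 0, so the score does not fall. All the fixed trees stay live. By minimality no regions merge, so the regions are unchanged. Each of these small trees is a chunk.

Root each remaining tree. While it has at least $\ell$ vertices, cut off the subtree of a lowest vertex whose subtree has at least $\ell$ vertices. This chunk has at most $1+9(\ell-1)\le9\ell$ vertices. At the end, attach the fewer than $\ell$ leftover vertices to the last chunk cut off. ∎

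We need separators made of whole chunks. They should also be connected, because a bounded-degree graph has few connected sets of a given size.

**Lemma 3.** *There is a number $B=O(\sqrt{n\ell})$, depending only on $n$ and $\ell$, and an order $X_1,\dots,X_p$ of the chunks with the following property. Let $i\ge1$, let $U$ be a component of $G-(X_1\cup\dots\cup X_i)$, and let $S$ be the union of the chunks that meet $\partial U$. Then $S$ is connected and has at most $B$ vertices.*

*Proof.* Contract each chunk $X$ to a vertex with weight and cost $|X|$. The resulting graph is planar. In a subgraph of total weight $n'$, the squared costs sum to at most $10\ell n'$, so the subgraph has a balanced separator of cost $O(\sqrt{n'\ell})$.

Apply this recursively to the components. We obtain a rooted tree of separators that partition the chunks. The separators on any root-to-leaf path have total size at most
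$$B=\sum_{j\ge0}O\Big(\sqrt{(2/3)^jn\ell}\Big)=O(\sqrt{n\ell}).$$
The *depth* of a chunk is the depth of its separator. Two chunks are *related* if their separators lie on a common root-to-leaf path.

Take any chunk as $X_1$. At each later step, take a chunk of least depth among the untaken chunks that are adjacent to a taken one.

The taken set is always connected. Every component of its complement is adjacent to it, so $V\setminus U$ is connected. By Lemma 1, $\partial U$ is connected, and therefore so is $S$.

Pairwise related chunks lie on one root-to-leaf path. To bound $|S|$, it thus suffices to show that any two chunks $X,X'$ in $S$ are related. Suppose they are not. Let $A$ be the union of the separators that are ancestors of both their separators. Then $A$ separates $X$ from $X'$, and every chunk in $A$ has smaller depth than both.

We first shrink $A$ to a connected separator. Let $C$ be the component of $G-A$ containing $X$, let $Y$ be the component of $G-C$ containing $X'$, and put $Z=V\setminus Y$. Both $Y$ and $Z$ are connected, and $\partial Z\subseteq\partial C\subseteq A$. Let $A'\subseteq A$ be the union of the chunks that meet $\partial Z$. It separates $X$ from $X'$, and it is connected by Lemma 1.

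One of $X,X'$ lies in a component of $G-A'$ that does not contain $X_1$. Call it $X''$. Since the taken set is connected, some chunk of $A'$ is taken before $X''$. From then until $A'$ is exhausted, an untaken chunk of $A'$ is always available, and it has smaller depth than $X''$. Thus all of $A'$ is taken before $X''$.

The chunk $X''$ is among $X_1,\dots,X_i$, so $U$ avoids $A'$. But then $X\cup U\cup X'$ is a connected set avoiding $A'$, a contradiction. ∎

*Proof (of Theorem 5).* If $\ell>n$, every chunk carries its favorite. We try all $2^{O(n)}$ spanning forests, give each tree its favorite, and keep the best assignment. This takes time $2^{O(n)}L$, which meets both bounds.

Now assume $\ell\le n$. It suffices to achieve time $2^{O(\sqrt{n\ell})}$, a bound that absorbs all factors polynomial in $n$ and $L$.

A *state* is a pair $(U,\sigma)$, where $\sigma$ labels $\partial U$. The states are $(V,\emptyset)$ and all pairs that can be produced as follows.

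1. Choose a connected set $S$ with at most $B$ vertices.
2. Choose a spanning forest of $G[S]$.
3. Give each tree with fewer than $\ell$ vertices its favorite, and each other tree any coherent labeling.
4. Choose a component $U$ of $G-S$, and restrict the labels to $\partial U$.

The set $S$ is traced by a walk of length at most $2B$, so step 1 has $n2^{O(B)}$ outcomes. Step 2 has at most $2^{3B}$. At most $B/\ell$ trees are large, so step 3 has at most
$$L^{B/\ell}r^B\le(2r)^B$$
outcomes. Step 4 has at most $n$. We can therefore list all states in time $2^{O(\sqrt{n\ell})}$.

In a state $(U,\sigma)$, the *value* of a labeling of $U$ is the sum of all terms of $H$ that involve a vertex of $U$, evaluated with $\sigma$ on $\partial U$. We process the states in order of increasing $|U|$ and store at most one labeling for each.

To process $(U,\sigma)$, try every tree $X$ in $G[U]$ with at most $10\ell$ vertices and every coherent labeling $\tau$ of $X$. There are $n2^{O(\ell)}L$ choices. Each component $U'$ of $G[U]-X$ has $\partial U'\subseteq\partial U\cup X$, so $\sigma$ and $\tau$ determine a labeling $\sigma'$ of $\partial U'$. If every $(U',\sigma')$ is a state with a stored labeling, combine those labelings with $\tau$. Store a combination of greatest value, if there is one. The total time is $2^{O(\sqrt{n\ell})}$.

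For correctness, let $U$ be a component of $G-(X_1\cup\dots\cup X_i)$ for some $i\ge0$. By Lemmas 2 and 3, $(U,x^*|_{\partial U})$ is a state. We show by induction on $|U|$ that it stores a labeling of value at least that of $x^*|_U$.

Let $X_j$ be the first chunk contained in $U$. The algorithm tries $X_j$ with the labels of $x^*$. The components of $G[U]-X_j$ are components of $G-(X_1\cup\dots\cup X_j)$, so the induction hypothesis applies to them. The value of the combination is the sum of their values and of terms fixed by $\sigma$ and $\tau$. It is therefore at least the value of $x^*|_U$. Taking $U=V$ completes the proof. ∎

The steps of the algorithm are:

> 1. Reduce the degrees and triangulate.
> 2. If $\ell>n$, try every spanning forest with its favorites and return the best assignment.
> 3. Otherwise, list all states.
> 4. In order of increasing size, solve each state by labeling one small tree and looking up the remaining components.
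> 5. Return the assignment stored for $(V,\emptyset)$.

## 4 EPTAS for Sparse MAP on Grids and Bounded-Degree Planar Graphs

We construct a family $\mathcal F$ of $(2/\varepsilon)^{O(1)}$ edge sets, possibly with repetitions. Each edge will belong to at most an $\varepsilon$ fraction of them. Deleting any one of them will leave components with at most $s$ vertices.

**Grids.** Let $t=\lceil1/\varepsilon\rceil$. For $0\le j<t$, the set $F_j$ contains the edges between rows $i$ and $i+1$, and those between columns $i$ and $i+1$, for all $i\equiv j\pmod t$. Each edge is in one $F_j$, and $s=t^2$.

**Bounded degree.** To *chop* a graph with offset $j$, run a breadth-first search from the first vertex of each component. Delete the edges between levels $i$ and $i+1$ for all $i\equiv j\pmod t$.

Klein, Plotkin and Rao [12] show that there is a constant $\rho$ with the following property. After $\rho$ successive chops of a planar graph, any two vertices in the same component are at distance $O(t)$ in the original graph.

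Take $t=\lceil\rho/\varepsilon\rceil$, and let $\mathcal F$ consist of the sets deleted by the $t^\rho$ sequences of offsets. Given the earlier offsets, a round deletes a particular edge for at most one of its $t$ offsets. So each edge is in at most a $\rho/t\le\varepsilon$ fraction of the sets, and $s=\Delta^{O(1/\varepsilon)}$.

In both cases the scheme is:

> 1. Construct $\mathcal F$.
> 2. For each $F\in\mathcal F$, solve every component of $G-F$ by Theorem 5, and combine the results into an assignment $x_F$.
> 3. Return the $x_F$ with the highest score on $G$.

*Proof (of Theorems 2 and 3).* We begin with the running time. There are at most $n|\mathcal F|$ components to solve, and each takes time
$$2^{O(\min\{s,\sqrt{s\log L}\})}L.$$
Substituting $s=O(1/\varepsilon^2)$ or $s=\Delta^{O(1/\varepsilon)}$ gives the stated bounds.

The guarantee follows by the averaging argument of [1, 8]. Let $x^*$ be optimal on $G$. Since $x_F$ is optimal on $G-F$ and all terms are nonnegative,
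$$H(x_F)\ \ge\ H(x^*)-\sum_{uv\in F}\psi_{uv}(x^*_u,x^*_v).$$
The average of the last sum over $\mathcal F$ is at most $\varepsilon H(x^*)$. Hence some $x_F$ scores at least $(1-\varepsilon)H(x^*)$. ∎

## 5 Hard Instances

A *tiling instance* [17] is a $k\times k$ array of cells, with a nonempty set $A_c\subseteq\{0,1\}^m\times\{0,1\}^m$ for each cell $c$. A *link* is a pair of adjacent cells. For a link $e$, let $\pi_e$ select the first string of a pair if $e$ lies in a row, and the second if $e$ lies in a column. A *choice* picks $a_c\in A_c$ for every cell. It *violates* the link $e=cc'$ if $\pi_e(a_c)\ne\pi_e(a_{c'})$.

We will represent a cell by a tree and test each link with $q=16m$ additional vertices. The height of the trees determines how much accuracy the reduction loses.

### 5.1 Layouts

A *layout of height $h$* is a graph containing:

- vertex-disjoint rooted trees $T_c$ of height at most $h$, one for each cell;
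- for each link $e=cc'$, *testers* $z_{e,1},\dots,z_{e,q}$, each with a designated edge to $T_c$ and another to $T_{c'}$.

All testers are distinct and lie outside the trees.

**Lemma 4.** *Layouts with $O(k^2q)$ vertices can be constructed in polynomial time in each of these forms:*

1. *a planar graph, with $h=0$;*
2. *a planar graph of maximum degree 3, with $h=\lceil\log 4q\rceil$;*
3. *a square grid, with $h=12\lceil\sqrt q\rceil$.*

*Proof.* For the first form, use one vertex per cell and $q$ parallel paths of length two per link.

For the second, draw a balanced binary tree with $4q$ leaves inside each cell, with $q$ consecutive leaves on each side. Join facing leaves of adjacent cells through testers.

For the third, let $b=\lceil\sqrt q\rceil$. Use the grid of side $12bk$, with roots at the points whose coordinates are both multiples of $12b$. For the link between the roots $(0,0)$ and $(12b,0)$, add the following straight segments to the two trees, where $0\le i<b$.

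| | first tree | second tree |
|---|---|---|
| handle | $(0,0)$ to $(4b,0)$ | $(12b,0)$ to $(8b,0)$ |
| spine | $(4b,0)$ to $(4b,4b-2)$ | $(8b,0)$ to $(8b,4b-2)$ |
| teeth | $(4b,4i)$ to $(8b-1,4i)$ | $(8b,4i+2)$ to $(4b+1,4i+2)$ |

These form two disjoint, interlocking combs of height at most $12b$. Each point $(j,4i+1)$ with $4b<j<8b$ is adjacent to both. There are $b(4b-1)\ge q$ such points, and we take $q$ of them as testers.

Translate this pattern for the other horizontal links, and exchange the coordinates for vertical links. Apart from the roots, distinct horizontal links use distinct $12b\times12b$ blocks, as do distinct vertical links. Within a block, with coordinates reduced modulo $12b$, a horizontal link lies strictly below the diagonal and a vertical link strictly above it. So the patterns meet only at roots. ∎

### 5.2 Scores

**Lemma 5.** *Given a tiling instance and an $n$-vertex layout of height $h$, one can construct in time $2^{O(m)}n^{O(1)}$ a number $H^*>0$ and a Potts MAP instance on the layout with $L=2^{2m+1}$ labels, such that:*

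1. *if some choice violates no link, then $\mathrm{OPT}\ge H^*$;*
2. *if every choice violates at least $y$ links, then*
$$\mathrm{OPT}\le\Big(1-\frac{y}{96(h+1)k^2}\Big)H^*.$$

*Proof.* Greedily select $2^m$ binary words of length $8m$ at pairwise Hamming distance at least $2m$. This succeeds because a ball of radius $2m$ contains fewer than $2^{7m}$ words. Append to each word its complement. We obtain a map $C:\{0,1\}^m\to\{0,1\}^q$ such that, whenever $s\ne s'$,
$$\big|\{p: C(s)_p=0\text{ and }C(s')_p=1\}\big|\ \ge\ 2m=q/8. \tag{1}$$

The labels are a black copy and a white copy of $\{0,1\}^m\times\{0,1\}^m$. Color the cells as a chessboard, and give each vertex a nonempty list of labels:

- A vertex of $T_c$ gets the copy of $A_c$ in the color of $c$.
- The tester $z_{e,p}$ gets the black labels $a$ with $C(\pi_e(a))_p=1$ and the white labels $a$ with $C(\pi_e(a))_p=0$.
- Any other vertex gets all labels.

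The *route* of a tester is the path between its two roots that uses its designated edges and tree edges. It has at most $2h+2$ edges. Let the weight of an edge be the number of routes containing it. If $R$ is the number of routes and $W$ is the total edge weight, then
$$R\le2k^2q,\qquad W\le4(h+1)k^2q.$$

Let $W_v$ be the total weight of the edges at $v$. Set $\phi_v(a)=W_v$ if $a$ is in the list of $v$, and $\phi_v(a)=0$ otherwise. Put $H^*=3W-R$.

Moving a vertex onto its list gains $W_v$ and loses at most $W_v$. So some optimal assignment respects all lists. The score of any assignment that respects the lists is
$$3W-\sum_{\text{routes}}(\text{number of label changes along the route}). \tag{2}$$

Suppose a choice violates no link. Label all of $T_c$ by $a_c$. The two ends of a link $e$ then yield the same codeword. The tester $z_{e,p}$ copies the black label if bit $p$ of that word is 1, and the white label otherwise. Every route has exactly one change, so the score is $H^*$.

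Conversely, take any assignment that respects the lists. Its root labels form a choice. Every route has at least one change, because its ends have different colors. If the choice violates $e$, then by (1) at least $q/8$ testers of $e$ have neither root label in their lists. Their routes have at least two changes. By (2), the score is at most $H^*-yq/8$. Since $H^*\le12(h+1)k^2q$, the second claim follows. ∎

Here $q=\Theta(\log L)$. The three layouts therefore lose factors of order $1$, $\log\log L$ and $\sqrt{\log L}$ in accuracy, which accounts for the three different lower bounds.

## 6 Discussion & Conclusions

For the Potts model, the cost of many labels depends on the graph. On general planar graphs, the running time $L^{O(1/\varepsilon)}n$ of [8] has the optimal exponent under Gap-ETH. On grids, that exponent can be divided by $\sqrt{\log L}$. The hidden constants in our algorithm are large, and we make no claim that it is practical.

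The lower bounds also hold for minimizing the Potts energy
$$\sum_v\big(\max_a\phi_v(a)-\phi_v(x_v)\big)+\sum_{uv:\,x_u\ne x_v}w_{uv}.$$
On the instances of Lemma 5, the energy is $3W-H(x)$, and $\mathrm{OPT}\ge2W$. So a $(1+\varepsilon)$-approximation of the minimum energy is a $(1-\varepsilon)$-approximation of the maximum score.

The sign of the interaction matters. If the reward goes to *unequal* labels, as in the formula displayed in Section 5.1 of [8], there is an EPTAS on all planar graphs. Keep at each vertex the $t=\lceil4/\varepsilon\rceil$ labels with the highest $\phi_v$. Starting from an optimum, move each vertex with a discarded label, in turn, to the kept label that its neighbors use with least total weight. This loses at most $\sum_vW_v/t\le\varepsilon W/2$, and a maximum cut shows that $\mathrm{OPT}\ge W/2$. The scheme of [8] now applies with $t$ labels per vertex.

One trade-off remains open. For fixed maximum degree, we have determined the best dependence on $\varepsilon$ when the exponent of $L$ is fixed, but not the best joint dependence on $L$ and $\varepsilon$. Our construction leaves room for a scheme with running time $L^{O(1+1/(\varepsilon\log\log L))}n$. We do not know whether one exists.

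## References

1. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.
2. I. Bliznets and D. Sagunov. On happy colorings, cuts, and structural parameterizations. *WG*, 2019.
3. Y. Boykov, O. Veksler and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Trans. PAMI* 23, 2001.
4. M. Cygan et al. *Parameterized Algorithms.* Springer, 2015.
5. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
6. H. N. Djidjev. Partitioning planar graphs with vertex costs: algorithms and applications. *Algorithmica* 28, 2000.
7. Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. *Electron. J. Combin.* 27, 2020.
8. E. Fox-Epstein, R. Levin and D. Meierfrankenfeld. PTAS for MAP assignment on pairwise Markov random fields in planar graphs. arXiv:1504.01311, 2015.
9. P. Fraigniaud and N. Nisse. Connected treewidth and connected graph searching. *LATIN*, 2006.
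10. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
11. K. Jung and D. Shah. Local algorithms for approximate inference in minor-excluded graphs. *NIPS*, 2007.
12. P. Klein, S. Plotkin and S. Rao. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.
13. R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.* 9, 1980.
14. C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM* 41, 1994.
15. P. Manurangsi and D. Moshkovitz. Improved approximation algorithms for projection games. arXiv:1408.4048, 2014.
16. P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
17. D. Marx. On the optimality of planar and geometric approximation schemes. *FOCS*, 2007.
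18. D. Marx and Mi. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. *ESA*, 2015.
19. B. F. Mezei, M. Wrochna and S. Živný. PTAS for sparse general-valued CSPs. arXiv:2012.12607, 2020.
20. M. Romero, M. Wrochna and S. Živný. Pliability and approximating Max-CSPs. arXiv:1911.03204, 2019.
21. Á. Timár. Boundary-connectivity via graph theory. *Proc. Amer. Math. Soc.* 141, 2013.

## A Elided Proofs

We use the hypotheses in their standard bounded-occurrence forms.

- **ETH** [10]. There are constants $\beta>0$ and $d$ such that no algorithm decides in time $O(2^{\beta N})$ whether a 3-CNF formula with $N$ variables, each occurring in at most $d$ clauses, is satisfiable.
- **Gap-ETH** [5, 16]. For some $\delta>0$, the same holds under the promise that either the formula is satisfiable or every assignment falsifies at least $\delta N$ clauses.

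Hidden constants below depend only on $d$ and $\delta$, except where $k$ has been fixed. The next lemma is a variant of Marx's reduction [17].

**Lemma 6.** *Let $2\le k\le N$ and $m=3d\lceil N/k\rceil$. In time $2^{O(m)}N^{O(1)}$, one can either certify that such a formula is unsatisfiable, or construct a tiling instance with parameters $k,m$ and these properties:*

1. *a satisfying assignment gives a choice that violates no link;*
2. *a choice that violates $y$ links gives an assignment that falsifies at most $2dNy/k$ clauses.*

*Proof.* Split the variables into $k$ groups of size at most $\lceil N/k\rceil$, and the clauses into $k$ groups of size at most $d\lceil N/k\rceil$. The set of cell $(i,j)$ consists of the pairs $(s,s')$, padded with zeros, such that:

- $s$ assigns the variables occurring in clause group $i$ and satisfies that group;
- $s'$ assigns variable group $j$;
- $s$ and $s'$ agree on their common variables.

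If some set is empty, the formula is unsatisfiable. The first property follows by restricting a satisfying assignment.

For the second, call a row or column *broken* if it contains a violated link. At most $y$ rows and columns are broken. Assign variable group $j$ according to cell $(1,j)$. A clause is satisfied if its row and the columns of its variables are all unbroken. Each broken row or column affects at most $d\lceil N/k\rceil\le2dN/k$ clauses. ∎

Lemmas 4–6 turn a formula into a Potts MAP instance with
$$\log L=\Theta(N/k),\qquad n=O(kN). \tag{3}$$
If the formula is unsatisfiable, every choice violates at least one link. Under the gap promise, every choice then violates at least $\delta k/(2d)$ links. Define
$$\varepsilon_1=\frac1{100(h+1)k^2},\qquad \varepsilon_2=\frac{\delta}{200d(h+1)k}.$$
By Lemma 5, testing whether an approximation scheme reaches the score $(1-\varepsilon)H^*$ decides satisfiability when $\varepsilon=\varepsilon_1$. It decides the gap problem when $\varepsilon=\varepsilon_2$.

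Fix an exponent $\kappa$. By (3), there is a constant $k_0$ such that, for all $k_0\le k\le N$, both the construction time and $(nL)^\kappa$ are $O(2^{\beta N/2})$. To exclude a running time $T\cdot(nL)^\kappa$, it therefore suffices to show that $T=O(2^{\beta N/2})$ on these instances.

*Proof (of Theorem 1).* Use the planar layout with $h=0$. Deciding whether a tiling instance has a choice with no violated link is W[1]-hard with parameter $k$, with $m$ logarithmic in the input size [17; 4, Chapter 14]. By Lemma 5, an EPTAS run with $\varepsilon=1/(100k^2)$ would solve this problem in fixed-parameter time.

For the second claim, take $k=k_0$ and $\varepsilon=\varepsilon_2$. Then $g(\varepsilon)$ is a constant and $n^{\alpha/\varepsilon}$ is polynomial in $N$. By (3), $L^{\alpha/\varepsilon}=2^{O(\alpha N)}$. For sufficiently small $\alpha$, this contradicts Gap-ETH. ∎

*Proof (of Theorem 4).* (a) Use the grid layout with $k=k_0$ and $\varepsilon=\varepsilon_1$. Then $1/\varepsilon=\Theta(\sqrt N)$, so $2^{o(1/\varepsilon^2)}=2^{o(N)}$.

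(b) Use the degree-3 layout with $k=k_0$ and $\varepsilon=\varepsilon_1$. Then $1/\varepsilon=\Theta(\log N)$, so $2^{2^{o(1/\varepsilon)}}=2^{N^{o(1)}}$.

(c) Use the grid layout with any $k$ between $k_0$ and $N$. By (3), $\sqrt{n\log L}=O(N)$. So $2^{\alpha\sqrt{n\log L}}\le2^{\beta N/2}$ for a sufficiently small $\alpha$, independent of $k$ and $\kappa$.

Each of these contradicts ETH.

(d) Use the grid layout with any $k$ between $k_0$ and $N$, and take $\varepsilon=\varepsilon_2$. Here $h=\Theta(\sqrt{N/k})$, so $1/\varepsilon=\Theta(\sqrt{kN})$ and
$$\sqrt{\log L}/\varepsilon=\Theta(N).$$
A sufficiently small $\alpha$, again independent of $k$ and $\kappa$, contradicts Gap-ETH. As $k$ decreases from $N$ to $k_0$, these instances range from constant $L$ to $\log L=\Theta(1/\varepsilon^2)$. ∎
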